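# ORACLE PROPERTIES FOR CATEGORICAL EFFECT MODIFIERS WITH SMALL, SPARSELY LINKED LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gertheiss and Tutz (2012) established oracle properties for an adaptive fusion penalty when the number $p$ of predictors and the number $k$ of levels of the effect modifier are fixed. We construct new weights for their penalty that let both numbers grow and allow far fewer observations per level than predictors. The levels must be linked to the zero vector by an unknown tree along whose edges few coefficients change. Suppose that predictors are sub-Gaussian and well conditioned, errors are $N(0,\sigma^2)$, at most $d$ slopes change per edge, and nonzero slopes and differences have size at least $\Delta\le\sigma$. Then order $d\log(ep/d)+(\sigma/\Delta)^2\log(pk)$ observations per level suffice for a polynomial-time estimator to equal the oracle least squares fit with high probability, whatever the depth of the tree. For $d\le p/2$, every method needs order $d+(\sigma/\Delta)^2\log(pk)$. Unequal level sizes are also covered and, under larger gaps, so are errors with only a finite variance.

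*Key words and phrases:* Barrier method, categorical predictors, fused lasso, oracle property, varying-coefficient models.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani (1993)) the regression coefficients depend on an effect modifier $u$. If $u$ is categorical with levels $1,\ldots,k$, then on level $r$

$$y=\beta_{0r}+x_1\beta_{1r}+\cdots+x_p\beta_{pr}+\epsilon .$$

Model selection means deciding which slopes are zero and, separately for each predictor, which levels share a coefficient. Gertheiss and Tutz (2012) penalized coefficients and their differences, using the adaptive weights of Zou (2006). Their Proposition 2 states that the correct model is found with probability tending to one and that the nonzero parameters are asymptotically normal. It assumes that $p$ and $k$ are fixed and that each level holds a positive share of the sample. Since the weights come from least squares, each level needs more than $p$ observations.

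Oelker, Gertheiss, and Tutz (2014) extended this result to generalized linear models of fixed dimension. Stokell, Shah, and Tibshirani (2021) and Behdin et al. (2026) recover fused levels in high dimensions, but for categorical predictors rather than effect modifiers. Two other lines of work allow small levels in the present model.

The first compares all levels with one reference vector. Ollier and Viallon (2017) identify the deviations from that vector under irrepresentability conditions, which require each level to have at least as many observations as deviations. Li and Li (2026) obtain minimax estimation rates for pairwise fusion. Their level sizes must be at least of the order of the number of active predictors, or of the smaller of $p$ and the total number of deviations. They also prove exact pooling when a large majority of levels share their whole coefficient vector.

The second line assumes sparse differences along a tree. Richards, Negahban, and Rebeschini (2021) observe that without noise a known tree can be solved edge by edge. With noise, their error bound for this stepwise method grows linearly in $k$. Their joint estimator has a better $L_1$ bound, but it uses the true tree and order $k^2d\log p$ observations per level, where $d$ bounds the changes per edge.

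We show that noisy data and an unknown tree cost very little, provided the nonzero differences are large enough to be detected. Under the conditions stated in the Abstract, the complete model is recovered from

$$\text{order}\quad d\log(ep/d)+(\sigma/\Delta)^2\log(pk)$$

observations per level. Apart from $k$ inside the logarithm, this is the sample size with which Ndaoud and Tsybakov (2020) recover the support of a *single* $d$-sparse regression in polynomial time. Here, however, most levels may have dense coefficient vectors that are far from any common reference. In the example of Section 4, order $\log p$ observations per level suffice, while the earlier results require at least order $p$.

Several ingredients are borrowed. Fitting a sparse correction to an earlier estimate and then refitting goes back at least to Vaswani (2008). The correction is computed by the multi-stage relaxation of Zhang (2013), whose contraction argument we adapt. The central estimate uses the lower barrier of Batson, Spielman, and Srivastava (2012), in the random form of Srivastava and Vershynin (2013). Two steps are, to our knowledge, new. One is a barrier schedule that survives the loss of information at each change of coefficients, so that errors do not accumulate along the tree. The other is a test that makes the fitted tree nonrandom with high probability.

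Section 2 defines the estimator and Section 3 states its properties. Section 4 compares sample size requirements in an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Penalized Estimation

Put $q=p+1\ge2$. On level $r$ we observe $y_r=X_r\beta_r^*+\epsilon_r$, where $X_r$ is $n_r\times q$ with columns numbered $0,\ldots,p$, and column $0$ consists of ones. Stacking the levels gives $y=Z\beta^*+\epsilon$ with block diagonal $Z$. The sizes $n_r$ are nonrandom, and $n_{\min}$ is the smallest of them. We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.1. Nominal and ordinal effect modifiers

Add an artificial level $0$ with $\beta_{j0}=0$ for all $j$ and $n_0=\infty$. It is a *neighbor* of every level. For nominal $u$, any two levels are neighbors. For ordinal $u$, levels $r$ and $r+1$ are neighbors.

Let $\mathcal I$ contain the triples $(j,r,s)$ with neighbors $r>s\ge0$, except those with $j=s=0$. The contrasts $\beta_{jr}-\beta_{js}$, $(j,r,s)\in\mathcal I$, are the slopes and differences that Gertheiss and Tutz (2012) penalize. Their criterion is

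$$\hat\beta=\operatorname*{argmin}_\beta\ \|y-Z\beta\|^2+\lambda J(\beta),\qquad J(\beta)=\sum_{(j,r,s)\in\mathcal I}w_{jrs}|\beta_{jr}-\beta_{js}|. \tag{2.1}$$

We keep the criterion and change the weights.

Let $\mathcal C$ and $\mathcal C_n$ index the nonzero contrasts of $\beta^*$ and $\hat\beta$. Let $V$ be the subspace on which all contrasts outside $\mathcal C$ vanish. The *oracle estimator* $\hat\beta^{o}$ is the least squares fit over $V$.

### 2.2. Construction of the weights

Given positive tuning constants $\tau$, $H$, and $K$, define

$$t_{rs}=\frac{\tau}{\sqrt{\min(n_r,n_s)}},\qquad \ell=\log\Big(e+\frac q{n_{\min}}\Big),\qquad D_r=\begin{cases}q,& n_r\ge Kq,\\ \lfloor n_r/(K\ell)\rfloor,& n_r<Kq.\end{cases}$$

The capacity $D_r$ is the number of new coefficients that level $r$ is allowed to determine.

Pilot estimates $\tilde\beta_r$ are found by linking levels one at a time. At the start only level $0$ is linked, and $\tilde\beta_0=0$. Consider the untried pairs $(s,r)$ of neighbors in which $s$ is linked, $r$ is not, and $D_r\ge1$. As long as there is such a pair, take the lexicographically first one and proceed as follows.

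1. Put $v=y_r-X_r\tilde\beta_s$ and $A=\{0\}$. Repeat $\lceil\log_2q\rceil$ times: find a minimizer $b$ of
$$\frac{1}{2n_r}\|v-X_rb\|^2+t_{rs}\sum_{j\notin A}|b_j|,$$
and replace $A$ by $\{0\}\cup\{j:|b_j|>Ht_{rs}\}$.
2. Let $\hat b$ be a least squares fit of $v$ on the columns in $A$, padded with zeros. Accept the pair if $|A|\le D_r$ and $\|X_r^T(v-X_r\hat b)\|_\infty\le n_rt_{rs}$.
3. If the pair is accepted, link $r$ with parent $s$ and put $\hat S_r=A$. Let $0=r_0,r_1,\ldots,r_L=r$ be the resulting path of parents. Minimize $\sum_{i=1}^L\|y_{r_i}-X_{r_i}b^{(i)}\|^2$ subject to $b^{(0)}=0$ and to $b^{(i)}-b^{(i-1)}$ vanishing outside $\hat S_{r_i}$. Put $\tilde\beta_r=b^{(L)}$.

The refit in Step 3 matters because the error of $\tilde\beta_s$ acts as extra noise in Step 1. If each coefficient were estimated only on the level where it last changed, the total error variance could reach order $p\sigma^2/n_{\min}$. The refit keeps it below $\sigma^2$ (Lemma 2).

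If all levels are linked, we use (2.1) with

$$w_{jrs}=I\big(|\tilde\beta_{jr}-\tilde\beta_{js}|\le Ht_{rs}\big)\quad\text{and any}\quad\lambda>\lambda_0=2\|y\|\sum_{j,r}\|X_re_j\|, \tag{2.2}$$

where $e_j$ is the $j$th unit vector. Otherwise we report the unlinked levels and, by convention, set $\hat\beta=0$.

### 2.3. Computational issues

At most $k^2$ pairs are tried, each with $\lceil\log_2q\rceil$ Lasso fits and at most two least squares fits. Problem (2.1) is a convex quadratic program of polynomial size. The whole procedure therefore takes polynomial time. It uses no knowledge of the tree, the numbers of changes, or the covariance matrices, apart from a bound on the constant $\kappa$ below.

## 3. Large Sample Properties and Lower Bounds

We make three assumptions.

**(A1)** The rows of $X_1,\ldots,X_k$ are independent, and identically distributed within each level. For some $\kappa\ge1$, a row $x$ on level $r$ has a second moment matrix $\Sigma_r=E(xx^T)$ with eigenvalues in $[1/\kappa,\kappa]$, and $E\exp\{(x^Tv)^2/\kappa^2\}\le2$ for all unit vectors $v$.

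**(A2)** The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the design.

**(A3)** $|\beta^*_{jr}-\beta^*_{js}|\ge3Ht_{rs}$ for all $(j,r,s)\in\mathcal C$.

The distribution of the predictors may differ between levels, and there is no irrepresentability condition. Error tails enter through

$$\psi(z)=\sup_{\|a\|\le1}P(|a^T\epsilon|>z).$$

We always have $\psi(z)\le\sigma^2/z^2$. For normal errors $\psi(z)\le2\exp\{-z^2/(2\sigma^2)\}$, and a bound of the same form holds for sub-Gaussian errors.

Let $S_{rs}=\{0\}\cup\{j\ge1:\beta^*_{jr}\ne\beta^*_{js}\}$. Call level $r$ *linkable* if there is a sequence $0=r_0,r_1,\ldots,r_L=r$ of successive neighbors with

$$|S_{r_ir_{i-1}}|\le D_{r_i},\qquad i=1,\ldots,L. \tag{3.1}$$

In particular, a level with $n_r\ge Kq$ is always linkable.

**Proposition 1.** *There are positive constants $K_0$, $C$, and $c$, depending only on $\kappa$, for which the following holds. Assume* (A1)–(A3), *$K\ge K_0$, and $H\ge12\kappa$, and put*

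$$\alpha_n=Ck^2e^{-cn_{\min}}+4qk^2\psi(c\tau).$$

*With probability at least $1-\alpha_n$, the linked levels are exactly the linkable ones, and $|\tilde\beta_{jr}-\beta^*_{jr}|\le\tau/\sqrt{n_r}$ for all $j$ and all linked $r$.*

So linkability can be checked from the data, given the other assumptions. Our main result is the following.

**Proposition 2.** *Under the assumptions of Proposition 1, suppose that every level is linkable. Then the estimator* (2.1) *with weights* (2.2) *satisfies*

$$P\big(\hat\beta=\hat\beta^o\ \text{and}\ \mathcal C_n=\mathcal C\big)\ge1-\alpha_n. \tag{3.2}$$

*Now let $p$, $k$, $\beta^*$, the $n_r$, and the tuning constants depend on the total sample size $n$, with $\kappa$ and the error distribution fixed. If $\alpha_n\to0$, then*

(a) *$a^T(\hat\beta-\beta^*)/s_n(a)\to_dN(0,1)$ for every nonrandom sequence of vectors $a$ not orthogonal to $V$, provided that the errors are normal or $n_{\min}/\log(2k)\to\infty$. Here $s_n^2(a)$ is the variance of $a^T\hat\beta^o$ given the design.*

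(b) *$\lim_{n\to\infty}P(\mathcal C_n=\mathcal C)=1$.*

The classical setting is retained, including nonrandom designs and errors with only two moments. The levels no longer need positive limiting shares.

**Corollary 1.** *Let $p$, $k$, $\beta^*$, and $K$ be fixed, and assume* (A2). *Let the design be nonrandom with $n_{\min}\to\infty$ and $X_r^TX_r/n_r\to\Sigma_r$, where the eigenvalues of $\Sigma_r$ lie in $[1/\kappa,\kappa]$. If $H\ge12\kappa$ is fixed, $\tau\to\infty$, and $\tau/\sqrt{n_{\min}}\to0$, then $P(\hat\beta=\hat\beta^o,\ \mathcal C_n=\mathcal C)\to1$.*

To express Proposition 2 as a sample size, let $\mathcal B(d,\Delta)$, for $1\le d\le p$, contain all $\beta^*$ with two properties. First, every nonzero contrast has absolute value at least $\Delta$. Second, every level is joined to $0$ by a sequence of neighbors in which successive vectors differ in at most $d$ slopes.

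**Corollary 2.** *Assume* (A1), (A2), *normal errors, and $n_r=m$ for all $r$. Take $K=K_0$, $H=12\kappa$, and $\tau=\Delta\sqrt m/(3H)$. There is a constant $C'$, depending only on $\kappa$, such that for $0<\alpha<1$*

$$m\ge C'\Big\{d\log\frac{eq}{d}+\Big(1+\frac{\sigma^2}{\Delta^2}\Big)\log\frac{qk}{\alpha}\Big\} \tag{3.3}$$

*implies $P(\hat\beta=\hat\beta^o,\ \mathcal C_n=\mathcal C)\ge1-\alpha$ for every $\beta^*\in\mathcal B(d,\Delta)$.*

The converse below uses Fano's inequality in the usual way; compare Wang, Wainwright, and Ramchandran (2010) for a single regression.

**Proposition 3.** *Let the predictors be independent standard normal, the errors normal, $n_r=m$, $p\ge4$, and $1\le d\le p/2$. If some procedure identifies $\mathcal C$ with probability at least $3/4$ for every $\beta^*\in\mathcal B(d,\Delta)$, then*

$$m\ge\max\Big\{\frac d8,\ \frac{\sigma^2\log(pk)}{2\Delta^2}\Big\}.$$

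In this setting, for fixed $\alpha$ and $\Delta\le\sigma$, condition (3.3) is optimal up to a factor of order $\log(eq/d)$. It is optimal up to a constant if $\Delta^2\le\sigma^2/d$, or if $d$ is proportional to $p$.

## 4. An Illustrative Example

Take $k=p$, $n_r=m$, standard normal predictors, normal errors, and zero intercepts. Let

$$\beta^*_{jr}=\sigma I(j\le r),\qquad 1\le j,r\le p,$$

and shuffle the labels of the levels, so that $u$ is nominal. Then $\beta^*\in\mathcal B(1,\sigma)$. All predictors are active, no two levels have the same coefficient vector, and half of the levels have at least $p/2$ nonzero slopes. Every reference vector leaves at least

$$\sum_{j=1}^p\min(j-1,\,p-j+1)=\lfloor p^2/4\rfloor$$

deviations, so some level has order $p$ of them. Table 1 lists what the available results require.

Table 1. Observations per level required by each result in the example.

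| Result | Order of $m$ | Conclusion |
|---|---|---|
| Gertheiss and Tutz (2012) | more than $p$, with $p$ fixed | oracle property |
| Ollier and Viallon (2017) | at least $p$ | support of deviations |
| Li and Li (2026) | $p$ | estimation rate |
| Richards et al. (2021), noisy case | $p^2\log p$, tree known | $L_1$ error bound |
| Corollary 2 | $\log p$, tree unknown | equality with the oracle |

The true model has $p$ free slopes among $p^2$. It is recovered from order $p\log p$ observations in total, and by Proposition 3 this order cannot be lowered over $\mathcal B(1,\sigma)$.

## 5. Summary and Discussion

With suitable weights, the fusion penalty has oracle properties even when most levels are too small to be analyzed separately. What a level needs is determined by its distance from one linkable neighbor and by the size of the effects to be detected.

The result has limits. It concerns the weights (2.2), and says nothing new about least squares weights. Condition (3.1) requires at least one level that is large or has a sparse coefficient vector. A dense vector shared by many small levels, with no such starting point, is therefore not covered, although the pooling theorem of Li and Li (2026) can apply there. The gap condition (A3) is essential, and the normal approximation should not be trusted for smaller effects (Pötscher and Schneider (2009)). Finally, the constants have not been optimized, and we have not studied data-driven tuning or numerical performance.

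## Appendix

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change between occurrences. The symbol $\succeq$ denotes the positive semidefinite order.

**The reference run.** Carry out the search of Subsection 2.2, but accept $(s,r)$ exactly when $|S_{rs}|\le D_r$, and then take $\hat S_r$ to be $S_r:=S_{rs}$. The tried pairs and the tree of this run are nonrandom. It tries at most $k^2$ pairs and links exactly the linkable levels. Below, paths, tried pairs, and $\tilde\beta_r$ refer to the reference run. We will show that the actual run agrees with it with high probability.

For a path $0=r_0,\ldots,r_L=r$, call vectors $h_{r_0},\ldots,h_{r_L}\in\mathbb R^q$ *admissible* if $h_{r_0}=0$ and each $h_{r_i}-h_{r_{i-1}}$ vanishes outside $S_{r_i}$. Every element of $V$, including $\beta^*$, is admissible on every path.

The first lemma is a version of the barrier step of Srivastava and Vershynin (2013).

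**Lemma 1.** *There is $c_1=c_1(\kappa)>0$ with the following property. Let $B$ be a fixed positive definite matrix with $\operatorname{tr}B^{-1}\le1$, and let $X$ have $m$ independent rows as in* (A1). *With probability at least $1-e^{-c_1m}$, the matrix $B+X^TX-c_1mI$ is positive definite, and the trace of its inverse is at most $\operatorname{tr}B^{-1}$.*

**Proof.** By (A1), $E(x^Tv)^4\le\nu\{E(x^Tv)^2\}^2$ with $\nu=2\kappa^6$. Minkowski's inequality then gives $E(x^TMx)^2\le\nu(Ex^TMx)^2$ for every $M\succeq0$.

Put $\rho=1/\{2\kappa(1+16\nu\kappa)\}$ and $\bar B=B-\rho I$. Since $B\succeq I$ and $\rho\le1/2$, we have

$$\operatorname{tr}\bar B^{-1}\le2,\qquad \operatorname{tr}\bar B^{-1}-\operatorname{tr}B^{-1}=\rho\operatorname{tr}(B^{-1}\bar B^{-1})\le\rho\operatorname{tr}\bar B^{-2}.$$

By the Paley–Zygmund inequality, $x^T\bar B^{-2}x\ge\operatorname{tr}(\bar B^{-2})/(2\kappa)$ with probability at least $1/(4\nu)$. By Markov's inequality, $x^T\bar B^{-1}x>16\nu\kappa$ with probability at most $1/(8\nu)$. Hence, with probability at least $1/(8\nu)$,

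$$\operatorname{tr}(\bar B+xx^T)^{-1}=\operatorname{tr}\bar B^{-1}-\frac{x^T\bar B^{-2}x}{1+x^T\bar B^{-1}x}\le\operatorname{tr}B^{-1}.$$

Call this event a success. Process the rows in turn, replacing $B$ by $\bar B+xx^T$ after a success and by $B+xx^T$ otherwise. The matrix stays positive definite, and the trace of its inverse never increases. The number of successes stochastically dominates a binomial variable with parameters $m$ and $1/(8\nu)$. It is thus at least $m/(16\nu)$ with probability at least $1-e^{-m/(64\nu)}$. Take $c_1=\rho/(16\nu)$. ∎

**Lemma 2.** *In each linkable level $r$, fix at least $n_r/3$ rows, forming a matrix $X_r'$. If $K_0$ is large enough, then with probability at least $1-k^2e^{-cn_{\min}}$ there are matrices $G_r$ with*

$$G_r\succeq cn_rI,\qquad\operatorname{tr}G_r^{-1}\le1,\qquad\sum_{i=1}^L\|X'_{r_i}h_{r_i}\|^2\ge h_r^TG_rh_r \tag{A.1}$$

*for every linkable $r$ and all admissible vectors on its path.*

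**Proof.** For $G\succeq0$ and an index set $S$, define $R_S(G)$ by

$$v^TR_S(G)v=\min\{w^TGw:\ w-v\text{ vanishes outside }S\}.$$

Then $R_S(G)=G^{1/2}(I-\Pi)G^{1/2}$, where $\Pi$ is the orthogonal projection onto the span of the $G^{1/2}e_j$, $j\in S$. So $R_S(G)\succeq0$, and $G-R_S(G)$ is positive semidefinite of rank at most $|S|$. Interlacing of eigenvalues gives, for $z>0$,

$$\operatorname{tr}\{R_S(G)+zI\}^{-1}\le\operatorname{tr}(G+zI)^{-1}+|S|/z. \tag{A.2}$$

Put $G_0=2qI$, and $G_r=R_{S_r}(G_s)+X_r'^TX_r'$ if $s$ is the parent of $r$. The last inequality in (A.1) follows by induction along the path, starting from $h_{r_0}=0$.

For the other two inequalities, fix $r$ and its path. Let $c_2=c_1/3$ and

$$N_i=n_{r_i}+\cdots+n_{r_L},\qquad N_{L+1}=0,\qquad z_i=c_2(N_i-n_r/2).$$

Then $z_i\ge c_2N_i/2$ for $i\le L$, and $z_{L+1}=-c_2n_r/2$. The matrix $B_i=R_{S_{r_i}}(G_{r_{i-1}})+z_iI$ is positive definite and independent of $X'_{r_i}$, and

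$$B_i+X_{r_i}'^TX'_{r_i}-c_2n_{r_i}I=G_{r_i}+z_{i+1}I.$$

Apply Lemma 1 conditionally on $B_i$. Outside an event of probability at most $ke^{-c_2n_{\min}}$, we obtain for all $i\le L$

$$\operatorname{tr}B_i^{-1}\le1\quad\Longrightarrow\quad G_{r_i}+z_{i+1}I\succ0\ \text{ and }\ \Phi_i\le\operatorname{tr}B_i^{-1}, \tag{A.3}$$

where $\Phi_i=\operatorname{tr}(G_{r_i}+z_{i+1}I)^{-1}$.

Let $i_0$ be the largest $i$ with $N_i\ge Kq$, or $i_0=0$ if there is none. We claim that $\Phi_{i_0}\le1/2$. If $i_0=0$, this follows from $G_0=2qI$. Otherwise $\operatorname{tr}B_{i_0}^{-1}\le q/z_{i_0}\le2/(c_2K)\le1/2$ for large $K_0$, and (A.3) applies. Thus the part of the path before $i_0$ plays no role.

For $i>i_0$ we have $n_{r_i}\le N_i<Kq$, so $|S_{r_i}|\le n_{r_i}/(K\ell)$. Also $n_{r_i}/N_i\le\log(N_i/N_{i+1})$ for $i<L$. If $i_0<L$, it follows that

$$\sum_{i>i_0}\frac{|S_{r_i}|}{z_i}\le\frac2{c_2K\ell}\sum_{i>i_0}\frac{n_{r_i}}{N_i}\le\frac{2\{1+\log(Kq/n_r)\}}{c_2K\ell}\le\frac{2(2+\log K)}{c_2K}\le\frac12$$

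for large $K_0$. By (A.2), $\operatorname{tr}B_i^{-1}\le\Phi_{i-1}+|S_{r_i}|/z_i$. Induction with (A.3) now gives $\Phi_i\le1$ for $i_0\le i\le L$. At $i=L$ this says that $G_r-(c_2n_r/2)I$ is positive definite, with an inverse of trace at most one. A union bound over $r$ completes the proof. ∎

When (A.1) holds, applying it to each initial part of a path shows that the fit in Step 3 is unique. Hence $\tilde\beta_r-\beta_r^*=L_r\epsilon$, where $L_r$ involves only the designs, and acts only on the errors, of levels on the path. Put $P_r=L_rL_r^T$, with $P_r=0$ if $r=0$ or the fit is not unique. The variance formula for least squares gives

$$v^TP_rv=\sup_{h\ne0\text{ admissible}}\frac{(v^Th_r)^2}{\sum_i\|X_{r_i}h_{r_i}\|^2}\le v^TG_r^{-1}v .$$

Therefore

$$\operatorname{tr}P_r\le1,\qquad\|P_r\|\le C/n_r. \tag{A.4}$$

**Lemma 3.** *If $K_0$ is large enough, there is an event $\Omega$, determined by the design and of probability at least $1-Ck^2e^{-cn_{\min}}$, on which the following hold.*

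(i) *The conclusion of Lemma 2 holds for the first $\lfloor n_r/2\rfloor$ rows of each level, and also for the remaining rows.*

(ii) *For each tried pair $(s,r)$,*
$$n_r\|h\|^2/(4\kappa)\le\|X_rh\|^2\le4\kappa n_r\|h\|^2$$
*whenever $\|h\|_1\le5\sqrt{D_r}\|h\|$, and whenever $h=\beta_r^*-\beta_s^*-b$ for some $b$ with at most $D_r$ nonzero entries.*

(iii) *For each tried pair, $\|I+X_rP_sX_r^T\|\le Cn_r/\min(n_r,n_s)$.*

**Proof.** Part (i) is Lemma 2 applied twice. For the rest we use Theorem 1.4 and Remark 1.2 of Liaw et al. (2017). Under (A1), they state that for bounded $T\subset\mathbb R^q$ and $z\ge0$, with probability at least $1-2e^{-z^2}$,

$$\sup_{h\in T}\Big|\|X_rh\|-\sqrt{n_r}\|\Sigma_r^{1/2}h\|\Big|\le C\Big\{w(T)+z\sup_{h\in T}\|h\|\Big\}. \tag{A.5}$$

Here $w(T)=E\sup_{h\in T}g^Th$ with $g\sim N(0,I)$.

Write $D=D_r$, and let $T$ be either of the two sets in (ii), normalized to unit length. Then $w(T)\le C\{D\log(eq/D)\}^{1/2}$. For the first set, take $\zeta=\{2\log(eq/D)\}^{1/2}$ and use

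$$g^Th\le\|(|g|-\zeta)_+\|+5\zeta\sqrt D,\qquad E\|(|g|-\zeta)_+\|^2\le2qe^{-\zeta^2/2}\le D.$$

The second set lies in a union of at most $(eq/D)^D$ subspaces of dimension at most $D+1$, so the bound follows from Gaussian concentration.

Next,

$$D\log(eq/D)\le n_r(3+\log K)/K.$$

This is clear if $n_r\ge Kq$. Otherwise use that $x\log(eq/x)$ increases on $(0,q]$, evaluate it at $x=n_r/(K\ell)$, and note that $1$, $\log\ell$, and $\log(q/n_r)$ are all at most $\ell$. For large $K_0$ and $z=c\sqrt{n_r}$ with small $c$, the right side of (A.5) is thus at most $\sqrt{n_r/\kappa}/2$. This gives (ii).

When $(s,r)$ is tried, $r$ is not on the path of $s$. So $X_r$ is independent of $P_s$. Condition on $P_s$ and apply (A.5) to the image of the unit ball under $P_s^{1/2}$, with $z=\sqrt{n_r}$. We obtain $\|X_rP_s^{1/2}\|^2\le C(\operatorname{tr}P_s+n_r\|P_s\|)$, and (iii) follows from (A.4). A union bound over the tried pairs finishes the proof. ∎

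The next lemma is deterministic. For a tried pair $(s,r)$, abbreviate $X=X_r$, $m=n_r$, $D=D_r$, $t=t_{rs}$, $S=S_{rs}$, and $\delta=\beta_r^*-\beta_s^*$. The response in Step 1 is

$$v=X\delta+\xi,\qquad\xi=\epsilon_r-X(\tilde\beta_s-\beta_s^*).$$

Let $\Pi_S$ be the projection onto the span of the columns $X_S$.

**Lemma 4.** *Assume* (A3), *$H\ge12\kappa$, and Lemma 3*(ii). *Suppose that*

$$\|X^T\xi\|_\infty\le mt/2, \tag{A.6}$$

*and, if $|S|\le2D$, also that*

$$\|X^T(I-\Pi_S)\xi\|_\infty\le mt/2,\qquad\|(X_S^TX_S)^{-1}X_S^T\xi\|_\infty\le t. \tag{A.7}$$

*Then Steps 1 and 2 accept the pair if and only if $|S|\le D$, and in that case they return $A=S$.*

**Proof.** First let $|S|\le2D$. Let $b^o$ be the least squares fit on $S$, which is unique by Lemma 3(ii), and put $g=X^T(v-Xb^o)/m$. Then $g$ vanishes on $S$. By (A.7) and (A3), $\|g\|_\infty\le t/2$, and $|b^o_j|\ge2Ht$ for $j\in S\setminus\{0\}$.

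Consider an iteration of Step 1 for which the symmetric difference $F=A\triangle S$ has at most $2D$ elements, as it does at the start. Put $h=b-b^o$. Comparing the objective at $b$ and $b^o$ gives

$$\frac{\|Xh\|^2}{2m}\le g^Th+t\sum_{j\notin A}(|b^o_j|-|b^o_j+h_j|)\le t\|h_F\|_1-\frac t2\|h_{(A\cup S)^c}\|_1 .$$

Since $|A\cup S|\le4D$, it follows that

$$\|h\|_1\le\|h_{A\cup S}\|_1+2\|h_F\|_1\le5\sqrt D\|h\|.$$

Lemma 3(ii) now yields $\|h\|\le8\kappa t\sqrt{|F|}\le\frac23Ht\sqrt{|F|}$. Every index in the updated symmetric difference has $|h_j|\ge Ht$, so there are at most $\frac49|F|$ of them. After $\lceil\log_2q\rceil$ iterations there are none. Thus $A=S$ and $\hat b=b^o$, and the score condition in Step 2 holds. The pair is accepted exactly when $|S|\le D$.

Now let $|S|>2D$, and suppose that the pair is accepted. Put $h=\delta-\hat b$. By Step 2 and (A.6), $\|X^TXh\|_\infty\le3mt/2$. Since $0\in A$, each entry of $h$ outside $A$ is either zero or at least $3Ht$ in absolute value. More than $D$ of these entries are nonzero. Hence $\|h\|\ge3Ht\sqrt D$ and

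$$\|h\|_1\le\sqrt D\|h\|+\frac{\|h\|^2}{3Ht}\le\frac{2\|h\|^2}{3Ht}.$$

Using the second set in Lemma 3(ii),

$$\frac{\|h\|^2}{4\kappa}\le\frac{\|Xh\|^2}m\le\frac{3t}2\|h\|_1\le\frac{\|h\|^2}H.$$

This contradicts $H\ge12\kappa$. ∎

**Proof of Proposition 1.** Condition on a design in $\Omega$. For a tried pair, $\epsilon_r$ does not enter $\tilde\beta_s$. Therefore $\xi=M\epsilon$ with $MM^T=I+X_rP_sX_r^T$.

By Lemma 3(ii), the columns of $X_r$ have squared length at most $4\kappa n_r$. If $|S|\le2D$, the rows of $(X_S^TX_S)^{-1}X_S^T$ have squared length at most $4\kappa/n_r$. Together with Lemma 3(iii), this shows that (A.6) and (A.7) amount to at most $2q$ inequalities of the form

$$|a^T\epsilon|\le t_{rs},\qquad\text{where }\|a\|\le C/\sqrt{\min(n_r,n_s)}=Ct_{rs}/\tau .$$

Each fails with probability at most $\psi(c\tau)$. By (A.4), the same is true of each inequality $|\tilde\beta_{jr}-\beta^*_{jr}|\le\tau/\sqrt{n_r}$. In total there are at most $2qk^2+qk$ inequalities.

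Suppose that they all hold. If the actual run and the reference run agree up to some stage, they try the same pair next and use the same $\tilde\beta_s$. By Lemma 4 they make the same decision and, on acceptance, select the same set and compute the same pilot estimate. By induction the two runs coincide. ∎

**Proof of Proposition 2.** On $\Omega$, (A.1) gives $\|Zh\|^2\ge cn_r\|h_r\|^2$ for all $h\in V$ and all $r$. So $\hat\beta^o$ is unique, and $\hat\beta^o_{jr}-\beta^*_{jr}=a^T\epsilon$ with $\|a\|^2\le C/n_r$. Add the $qk$ inequalities $|\hat\beta^o_{jr}-\beta^*_{jr}|\le\tau/\sqrt{n_r}$ to those of the previous proof. This makes at most $4qk^2$ inequalities, and with probability at least $1-\alpha_n$ they all hold together with $\Omega$.

On this event, each contrast of $\tilde\beta$ and of $\hat\beta^o$ is within $2t_{rs}$ of its true value. By (A3), the weights (2.2) are zero on $\mathcal C$ and one outside it, and the nonzero contrasts of $\hat\beta^o$ are exactly those in $\mathcal C$.

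It remains to show $\hat\beta=\hat\beta^o$. For each $j$, join $r$ and $s$ whenever $(j,r,s)\in\mathcal I\setminus\mathcal C$. Choose a representative in each connected component, taking level $0$ if it is present. Given $\beta$, replace each coefficient by that of its representative. The result $\beta'$ lies in $V$, and $\|\beta-\beta'\|_\infty\le J(\beta)$.

The vector $g=Z^T(y-Z\hat\beta^o)$ is orthogonal to $V$ and satisfies $2\|g\|_1\le\lambda_0$. Hence

$$2g^T(\beta-\hat\beta^o)=2g^T(\beta-\beta')\le\lambda_0J(\beta).$$

The objective (2.1) at $\beta$ therefore exceeds its value at $\hat\beta^o$ by at least

$$\|Z(\beta-\hat\beta^o)\|^2+(\lambda-\lambda_0)J(\beta).$$

This is positive unless $\beta=\hat\beta^o$, which proves (3.2) and (b).

For (a) it suffices to treat $\hat\beta^o$. On $\Omega$ write $a^T(\hat\beta^o-\beta^*)=\omega^T\epsilon$, so that $s_n(a)=\sigma\|\omega\|$. For normal errors the claim is immediate. Otherwise, by Lindeberg's theorem applied conditionally on the design, it is enough to show that $\max_i\omega_i^2/\|\omega\|^2\to_p0$.

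Fix an observation $i$ on level $r$, with predictor vector $x_i$. Use orthonormal coordinates on $V$. In these coordinates let $\bar a$ be the projection of $a$, $f_i$ the $i$th row of the design, $W$ the Gram matrix, and $W_i=W-f_if_i^T$. One of the two halves in Lemma 3(i) omits observation $i$. So on $\Omega$ the matrix $W_i$ is invertible, and its quadratic form at $h\in V$ is at least $cn_r\|h_r\|^2$.

Let $h\in V$ have coordinates $W_i^{-1}\bar a$, with $h=0$ if $W_i$ is singular. Then $h$ is independent of $x_i$. With $\rho_i=f_i^TW_i^{-1}f_i$, the Sherman–Morrison formula and the Cauchy–Schwarz inequality give, on $\Omega$,

$$\omega_i=\frac{x_i^Th_r}{1+\rho_i},\qquad\|\omega\|^2=\bar a^TW^{-1}\bar a\ge\frac{\bar a^TW_i^{-1}\bar a}{1+\rho_i}\ge\frac{cn_r\|h_r\|^2}{1+\rho_i}.$$

Thus $\omega_i=0$ if $h_r=0$, and otherwise $\omega_i^2/\|\omega\|^2\le(x_i^Th_r)^2/(cn_r\|h_r\|^2)$. By (A1), for every $\eta>0$,

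$$P\Big(\Omega,\ \max_i\omega_i^2/\|\omega\|^2>\eta\Big)\le2\sum_{r=1}^kn_re^{-c\eta n_r}.$$

The right side tends to zero when $n_{\min}/\log(2k)\to\infty$. ∎

**Proof of Corollary 1.** Eventually (A3) holds, every $D_r$ equals $q$, and the eigenvalues of $X_r^TX_r/n_r$ lie in $[1/(4\kappa),4\kappa]$. The reference run then tries only the pairs $(0,r)$ and accepts all of them. Parts (ii) and (iii) of Lemma 3 hold deterministically, and so does (A.1) for the full data, with $G_r=X_r^TX_r$. The proof of (3.2) used no other property of the design. The failure probability is therefore at most $4qk^2\sigma^2/(c\tau)^2\to0$. ∎

**Proof of Corollary 2.** The choice of $\tau$ gives (A3). Since $m\ge d$, we have $\ell\le2\log(eq/d)$. For large $C'$, (3.3) thus implies $D_r\ge d+1$, so every level is linkable. It also implies $\alpha_n\le\alpha$, by the normal tail bound for $\psi$. ∎

**Proof of Proposition 3.** If an index is uniform on $N$ values and has mutual information $\mathsf I$ with the data, Fano's inequality bounds the probability of identifying it by $(\mathsf I+\log2)/\log N$.

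First let $\beta^*$ have a single nonzero slope, equal to $\Delta$, at one of $N=pk\ge4$ positions. These vectors lie in $\mathcal B(d,\Delta)$ and have different sets $\mathcal C$. Each has Kullback–Leibler divergence $m\Delta^2/(2\sigma^2)$ from the model with $\beta^*=0$. Hence

$$\frac{m\Delta^2}{2\sigma^2}\ge\mathsf I\ge\frac34\log N-\log2\ge\frac14\log(pk).$$

For the other bound we may assume $m\le d/2$. Draw $S$ uniformly from the $N=\binom pd\ge\max(4,2^d)$ subsets of $d$ predictors. Give level $1$ independent $N(0,\gamma^2)$ slopes on $S$, and set all other coefficients to zero. As $\gamma\to\infty$, this vector lies in $\mathcal B(d,\Delta)$ with probability tending to one. For large $\gamma$ the procedure therefore identifies $S$ with probability at least $0.7$, so that $\mathsf I\ge0.2\log N\ge d/8$.

Given $S$ and the design, $y_1$ is centered normal with covariance $(\gamma^2d+\sigma^2)\{\pi U+(1-\pi)I\}$. Here $U=X_{1,S}X_{1,S}^T/d$ and $\pi=\gamma^2d/(\gamma^2d+\sigma^2)$. Compare this law with $N(0,(\gamma^2d+\sigma^2)I)$. Since $EU=I$ and $\log\det$ is concave,

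$$\mathsf I\le-\frac12E\log\det\{\pi U+(1-\pi)I\}\le-\frac\pi2E\log\det U=-\frac\pi2\sum_{i=0}^{m-1}E\log\frac{\chi^2_{d-i}}d .$$

By concavity of the logarithm, $E\log(\chi^2_l/l)\ge E\log\chi_1^2>-1.28$ for every $l\ge1$. As $d-i\ge d/2$, each expectation in the sum exceeds $-2$. Thus $\mathsf I\le m$, and $m\ge d/8$. ∎
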